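# RESIDUAL MOMENTS GIVEN THE OCCUPATION MEASURE IN NONSTATIONARY REGRESSIONS

Claude

*Autonomous unpublished manuscript*

Kernel methods for recurrent time series treat the occupation density as a sample size and local averages of the errors as noise. We determine how much of this noise is fixed by the occupation measure, that is, by the regressor values with their time order removed. The regressor is a function of a Harris recurrent chain with a one-step minorization, and its finite-dimensional laws are dominated by product measures. Given the occupation measure and the end states, every fixed square-integrable martingale additive functional is asymptotically normal. Its centre is a linear functional of the occupation measure plus end terms, and is given by an orthogonal projection. No smoothness, mixing rate or recurrence index is assumed. For random walks and fixed bandwidths we compute the projection, allowing for endogenous errors. The same projection gives the Fisher information that survives when the order is lost. The proof rests on a central limit theorem for i.i.d. variables conditioned on a sum in an arbitrary measurable commutative semigroup.

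*AMS subject classifications:* Primary 62M05, 60F05; secondary 62G08, 62B15.

*Keywords and phrases:* Conditional central limit theorem, Occupation measure, Nonstationary autoregression, Nonparametric cointegration, Recurrence.

## 1. Introduction

Nonparametric regression with a recurrent regressor is organized around the time spent near the evaluation point. This quantity normalizes the limit theorems of Karlsen and Tjøstheim (2001), Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009). It also defines the random rates of Loukianova and Loukianov (2008) and Delattre and Gaïffas (2011).

Bandi, Corradi and Wilhelm (2011), BCW hereafter, build a bandwidth selector from two kinds of statistics. Occupation densities are used to state and test rate conditions. Local averages of residuals supply the moment conditions to be minimized. With a strictly exogenous design this division is natural, since conditioning on the regressors leaves the errors centred. In an autoregression, however, the regressors are made of the errors, and the ordered sample determines them. Occupation densities forget the order. We ask how much randomness this restores:

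*What is the law of a local residual moment, given the occupation densities at all points and all bandwidths?*

Together these densities determine the occupation measure $L_n=\sum_{t=1}^n\delta_{X_t}$. A residual moment is correlated with linear statistics $\int b\,dL_n$, so some of it is predictable. The difficulty is that $L_n$ records every observation exactly. Spacings, matchings and other nonlinear statistics might reveal more, and for some random walks they do (Remark 3).

We obtain three results. The first covers functions of Harris chains with a one-step minorization, when the regressors have joint densities with respect to a product measure. Nonlinear statistics then reveal nothing more to first order. A residual moment is its best linear predictor plus a Gaussian variable that is asymptotically independent of the whole occupation measure (Theorem 2).

The second is an explicit formula for random walks with i.i.d. steps and possibly endogenous errors (Theorem 4). Take a Gaussian random walk with unit steps, and the uniform window of half-width $h$ used in BCW's first moment condition. The occupation measure determines the share

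$$\rho(h)=\frac{1}{2\sqrt{\pi}\,h}\sum_{j\ge1}\frac{1-e^{-h^2/j}}{\sqrt j}\tag{1}$$

of that moment's limiting variance. This is about 35% at $h=1/2$ and 59% at $h=1$.

The third concerns local alternatives with a quadratic likelihood expansion. Under uniform integrability, the occupation measure has the same expansion with the score replaced by its projection (Theorem 5). Thus (1) is also the share of Fisher information about a local drift that survives shuffling the sample.

Conditional central limit theorems go back to Steck (1957) and Holst (1981). They condition on a finite-dimensional sum and use Fourier or local limit arguments. For finite chains, Whittle (1955) gives the exact law of the transition counts. These tools do not extend directly to an empirical measure on a continuous space. Warren and Yor (1998) condition Brownian motion on its local times, a case in which Tanaka's formula determines the residual moments. Pemmasani (2026) studies what the law of the occupation times identifies about a finite chain.

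The closest result known to us is that of Harchaoui, Liu and Pal (2020). They study the conditional mean of an average over i.i.d. pairs, given the two marginal empirical measures. Its leading term is a projection on functions of the form $a(x)+b(y)$. They assume a square-integrable density ratio and a spectral gap, and they also obtain a second-order term. At first order, we remove both assumptions for paired samples, obtain the whole conditional law, and extend it to possibly null recurrent and partly observed chains.

Throughout, the functional is fixed as $n\to\infty$. In particular, the bandwidth is fixed, and moments are formed from the true errors. We give no rate of convergence.

Section 2 treats independent observations. Section 3 contains the main theorem, Section 4 applies it to regressions, and Section 5 deals with information. Proofs are in Appendix A.

## 2. Conditioning on a Sum

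We write $Y_n\mid\mathcal O_n\Rightarrow N(0,v)$ if the bounded Lipschitz distance between $N(0,v)$ and the conditional law of $Y_n$ given $\mathcal O_n$ tends to zero in probability. Equivalently, $E[e^{iuY_n}\mid\mathcal O_n]\to e^{-u^2v/2}$ in probability for every $u$. The property passes to smaller $\sigma$-fields and is unaffected by $o_p(1)$ changes in $Y_n$.

Let $B_1,B_2,\dots$ be i.i.d. Let $\Phi$ be a measurable map into a commutative semigroup with jointly measurable addition, and put

$$O_n=\Phi(B_1)+\dots+\Phi(B_n).$$

Let $L_0^2$ be the space of centred square-integrable functions of $B_1$. Call $\alpha\in L_0^2$ *additive* if, for every $k$, the sum $\sum_{i\le k}\alpha(B_i)$ is almost surely a measurable function of $O_k$. The additive functions form a closed subspace.

A random point measure $\sum_{i\le\ell}\delta_{x_i}$ on a standard Borel space, with $1\le\ell<\infty$, is called *dominated* if there is a $\sigma$-finite measure $\lambda$ with the following property. For every $k$, the law of $(x_1,\dots,x_k)$ on $\{\ell=k\}$ is absolutely continuous with respect to $\lambda^k$.

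**THEOREM 1.** *Let $\xi\in L_0^2$, and let $\alpha$ be its orthogonal projection on the additive functions.*

*(a) As $n\to\infty$,*

$$\frac1nE\Big(E\Big[\sum_{i\le n}\xi(B_i)\,\Big|\,O_n\Big]-\sum_{i\le n}\alpha(B_i)\Big)^2\to0 .$$

*(b) $n^{-1/2}\sum_{i\le n}(\xi-\alpha)(B_i)\mid O_n\Rightarrow N\big(0,E(\xi-\alpha)^2\big)$.*

*(c) If $\Phi(B_1)$ is a dominated point measure, the additive functions are exactly the elements of $L_0^2$ of the form $\int b\,d\Phi+\mathrm{const}$, with $b$ measurable.*

Statistics with values in a semigroup are studied by Lauritzen (1988). Our proof uses the projection method of Hoeffding (1948). Related projections of functions of a sum appear in Dembo, Kagan and Shepp (2001) and Johnson and Barron (2004). Part (c) is related to the closedness of spaces of sums $a(x)+b(y)$, for which see Rüschendorf and Thomsen (1993).

**REMARK 1.** Let $B=(X,Y)$ have any joint density, and take $\Phi(B)=\delta_{(X,1)}+\delta_{(Y,2)}$. Parts (a) and (c) give the first-order expansion of Harchaoui, Liu and Pal (2020), under the law of the paired sample, for every square-integrable function.

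## 3. Recurrent Markov Chains

Let $Z_t$ be a Markov chain with transition kernel $P$ and arbitrary initial law. The regressor is a measurable function $X_t=\phi(Z_t)$, and both variables take values in standard Borel spaces. In an autoregression $Z_t=X_t$. In a cointegrating regression $Z_t$ also contains the error.

**ASSUMPTION 1.** (i) The chain is Harris recurrent with invariant measure $\pi$. There are a probability measure $\nu$ and a measurable function $0\le s\le1$, with $\pi(s)>0$, such that $P(z,\cdot)\ge s(z)\nu(\cdot)$.

(ii) There is a $\sigma$-finite measure $\lambda$ such that, when $Z_0\sim\nu$, the vector $(X_0,\dots,X_k)$ has a density with respect to $\lambda^{k+1}$ for every $k$.

Part (i) is the split-chain framework of Karlsen and Tjøstheim (2001), without their regular variation condition. Part (ii) holds whenever $X_t$ takes countably many values. It also holds whenever $Z_t=X_t$ has a transition density.

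Let $H$ be the Hilbert space of functions $\psi(z,z')$ such that

$$\|\psi\|^2=\iint\psi(z,z')^2P(z,dz')\,\pi(dz)<\infty,\qquad \int\psi(z,z')P(z,dz')=0\quad\pi\text{-a.e.}$$

Let $H_1$ consist of those elements of $H$ that can be written as

$$\psi(z,z')=b(\phi(z'))+c(z')-c(z)\tag{2}$$

with $b$ and $c$ measurable and real-valued. Let $H_2$ be the orthogonal complement of $H_1$.

Fix a set $C$ with $0<\pi(C)<\infty$, and define

$$N_n=\frac1{\pi(C)}\sum_{t=1}^n1\{Z_t\in C\},\qquad M_n(\psi)=\sum_{t=1}^n\psi(Z_{t-1},Z_t),\qquad G_n(\psi)=\frac{M_n(\psi)}{\sqrt{N_n}},$$

with $G_n=0$ when $N_n=0$. We condition on

$$\mathcal O_n=\sigma(Z_0,Z_n,L_n).$$

If $C=\{z:\phi(z)\in J\}$, then $N_n$ is a rescaled occupation count and is $\mathcal O_n$-measurable. Changing the version of $\psi$ almost surely alters only finitely many summands. For elements of $H_1$ we use the version (2).

**THEOREM 2.** *Let Assumption 1 hold, and let $\psi\in H$.*

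*(a) The space $H_1$ is closed. Hence $\psi=\psi_1+\psi_2$ with $\psi_i\in H_i$, and there are measurable functions $b,c$ such that*

$$M_n(\psi_1)=\int b\,dL_n+c(Z_n)-c(Z_0).$$

*(b) $G_n(\psi)-G_n(\psi_1)\mid\mathcal O_n\Rightarrow N(0,\|\psi_2\|^2)$.*

*(c) $G_n(\psi_1)\overset d\to N(0,\|\psi_1\|^2)$.*

The occupation measure and the end states therefore determine exactly the share $\|\psi_1\|^2/\|\psi\|^2$ of the limiting variance. By linearity, the theorem applies jointly to finitely many moment conditions. Part (c) is a central limit theorem of a familiar kind. We include it to justify this interpretation and because it follows from (b).

**REMARK 2.** Suppose $Z_t=X_t$, so that $H_1$ consists of the martingale differences $a(x)+b(y)$. For simple random walk, $H_1=H$. Indeed, every element of $H$ has the form $w(x)(y-x)$, and one can solve $b(x+1)-b(x-1)=2w(x)$.

If $\pi$ is finite, $H_2$ consists of those $\psi\in H$ whose conditional mean given $y$ also vanishes. Testing against bounded functions of $y$ gives one inclusion. For the other, truncate $a$ and $b$ at $\pm K$. The truncated sum is bounded by $|a+b|$, so it converges to $a+b$ in $L^2$.

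**REMARK 3.** Assumption 1(ii) cannot be dropped. Let the steps of a random walk equal $1$ with probability $1/2$ and be $N(-1,1)$ otherwise. Assumption 1(i) holds. Almost surely, $X_j-X_i=1$ only when $j=i+1$. For a window $J$, the martingale

$$\sum_{t\le n}1\{X_{t-1}\in J\}\big(1\{X_t-X_{t-1}=1\}-\tfrac12\big)$$

is therefore $\mathcal O_n$-measurable. Yet its increment lies outside the closure of $H_1$. This follows from (9) below, whose derivation does not use a density.

## 4. Autoregression and Cointegrating Regression

Consider the autoregression $X_t=\mu(X_{t-1})+\sigma(X_{t-1})u_t$. At the true functions, BCW's two moment conditions are proportional to

$$\sum_t w(X_{t-1})u_t\qquad\text{and}\qquad\sum_t w(X_{t-1})(u_t^2-1),$$

where $w$ is the indicator of a window. Under Assumption 1, Theorem 2 applies to each of them whenever its increment belongs to $H$.

In the cointegrating regression $Y_t=f(X_t)+\epsilon_t$, the error may be endogenous and serially dependent. The sum $\sum_tw(X_t)\epsilon_t$ then need not be a martingale. Below, $\sum_{\rm cyc}$ denotes a sum over one regeneration cycle of the split chain.

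**THEOREM 3.** *Let $Z_t=(X_t,\epsilon_t)$ satisfy Assumption 1. Suppose that $E(\sum_{\rm cyc}|w(X_t)\epsilon_t|)^2<\infty$ and $\int w(x)\epsilon\,\pi(dx,d\epsilon)=0$. Then there is $\psi_1\in H_1$ such that*

$$N_n^{-1/2}\sum_{t=1}^nw(X_t)\epsilon_t-G_n(\psi_1)\ \Big|\ \mathcal O_n\Rightarrow N(0,v),$$

*where*

$$v=\pi(s)\min_bE\Big(\sum_{\rm cyc}\{w(X_t)\epsilon_t-b(X_t)\}\Big)^2 .$$

*The minimum is over measurable $b$ whose cycle sums are centred and square-integrable.*

For integrated regressors with independent steps, the variance can be computed.

**ASSUMPTION 2.** $X_t=X_{t-1}+\eta_t$, where the pairs $(\eta_t,\epsilon_t)$ are i.i.d. and independent of $X_0$. The step $\eta_t$ has mean zero and a Lebesgue density that is bounded away from zero on some interval. Moreover, $E\epsilon_t=0$ and $E\epsilon_t^2=1$.

The dependence between $\eta_t$ and $\epsilon_t$ is unrestricted. Here we take $\mathcal O_n=\sigma(X_0,X_n,L_n)$ and $N_n=L_n(J)/|J|$ for a bounded interval $J$. Write $\hat w(\theta)=\int e^{-i\theta x}w(x)\,dx$, and define

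$$\Gamma(\theta)=\frac{|E\,\epsilon_1e^{i\theta\eta_1}|^2}{1-|Ee^{i\theta\eta_1}|^2},\qquad \rho_w=\frac{\int|\hat w(\theta)|^2\Gamma(\theta)\,d\theta}{\int|\hat w(\theta)|^2\,d\theta}.$$

**THEOREM 4.** *Let Assumption 2 hold. Let $w$ be bounded and compactly supported, with $\int w^2>0$. Let $S_n$ be either*

$$N_n^{-1/2}\sum_{t=1}^nw(X_{t-1})\epsilon_t\qquad\text{or}\qquad N_n^{-1/2}\sum_{t=1}^nw(X_t)\epsilon_t .$$

*(a) There is an $\mathcal O_n$-measurable $\bar S_n$ such that*

$$S_n-\bar S_n\mid\mathcal O_n\Rightarrow N\Big(0,(1-\rho_w)\int w^2\Big).$$

*For the first choice of $S_n$, one can take $\bar S_n\overset d\to N(0,\rho_w\int w^2)$.*

*(b) If $(\eta_t,\epsilon_t)$ is Gaussian, with $E\eta_t^2=\sigma^2$ and correlation $r$, then*

$$\Gamma(\theta)=r^2\,\frac{\sigma^2\theta^2}{e^{\sigma^2\theta^2}-1}.$$

*If also $w$ is the indicator of an interval of half-width $h$, then $\rho_w=r^2\rho(h/\sigma)$, with $\rho$ as in (1). The function $\rho$ increases from $0$ to $1$, and $\rho(h)\sim\zeta(3/2)h/(2\sqrt\pi)$ as $h\to0$.*

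The autoregression corresponds to $r=1$. What matters is the ratio of the bandwidth to the step size. A narrow window leaves the moment almost free of the occupation measure, while a wide window makes it almost a function of that measure.

**REMARK 4.** BCW's second moment condition behaves differently. For standard Gaussian steps it corresponds to $\epsilon_t=(\eta_t^2-1)/\sqrt2$, which gives $\Gamma(\theta)=\theta^4/\{2(e^{\theta^2}-1)\}$. The determined share then vanishes for both very narrow and very wide windows.

## 5. Information in the Occupation Measure

Let $\Lambda_n$ be the density of an alternative law of $(Z_0,\dots,Z_n)$ with respect to the law of the chain. An observer who sees only $\mathcal O_n$ has likelihood ratio $E[\Lambda_n\mid\mathcal O_n]$. In an autoregression, this involves a sum over all orderings of the sample. Le Cam and Yang (1988) study when local asymptotic normality survives a loss of information. Here the loss can be identified exactly.

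**THEOREM 5.** *Let Assumption 1 hold, with $C=\{z:\phi(z)\in J\}$. Let $m_n$ be positive constants such that $N_n/m_n=O_p(1)$. Suppose that, for some $\psi\in H$,*

$$\log\Lambda_n=\frac{M_n(\psi)}{\sqrt{m_n}}-\frac{N_n}{2m_n}\|\psi\|^2+o_p(1).$$

*Suppose also that $\Lambda_n1\{N_n\le Am_n\}$ is uniformly integrable for each $A<\infty$. Then*

$$\log E[\Lambda_n\mid\mathcal O_n]=\frac{M_n(\psi_1)}{\sqrt{m_n}}-\frac{N_n}{2m_n}\|\psi_1\|^2+o_p(1).$$

The integrability condition holds for contiguous alternatives. No information is lost exactly when the score lies in $H_1$, and all of it is lost exactly when the score lies in $H_2$.

For an example, let $\eta_t$ be standard normal, let $w$ be as in Theorem 4, and consider the alternative

$$X_t=X_{t-1}+n^{-1/4}w(X_{t-1})+\eta_t .$$

Take $m_n=\sqrt n$, and let $J$ contain the support of $w$. Then

$$\log\Lambda_n=m_n^{-1/2}\sum_tw(X_{t-1})(X_t-X_{t-1})-\frac1{2m_n}\sum_tw(X_{t-1})^2 .$$

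The required expansion follows from the ratio ergodic theorem. Also, $\Lambda_n^2$ is a likelihood ratio multiplied by $\exp\{\sum_tw(X_{t-1})^2/m_n\}$, so it has bounded expectation on $\{N_n\le Am_n\}$. The unordered sample and its end points therefore retain exactly the share $\rho_w$ of the Fisher information about this drift.

## APPENDIX A: PROOFS

**LEMMA 1.** *Let $(W_r,V_r)$ be i.i.d., with $W_r$ real, centred and square-integrable. Put $W_r'=E[W_r\mid V_r]$ and $W_r''=W_r-W_r'$. Almost surely, the conditional law of $R^{-1/2}\sum_{r\le R}W_r''$ given $(V_r)_{r\ge1}$ converges to $N(0,EW_1^2-EW_1'^2)$ as $R\to\infty$.*

PROOF. Conditionally, the summands are independent and centred. Apply the strong law to $E[W_r''^2\mid V_r]$, and to $E[W_r''^2\,1\{|W_r''|>K\}\mid V_r]$ for each integer $K$. This gives the limiting variance and Lindeberg's condition almost surely. Q.E.D.

**LEMMA 2.** *Let $\Phi_1,\Phi_2,\dots$ be i.i.d. dominated point measures. Let $F$ be a real measurable function on finite point measures such that, for every $r$,*

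$$F(\Phi_1+\dots+\Phi_r)=F(\Phi_1)+\dots+F(\Phi_r)\quad\text{a.s.}$$

*Then $F(\Phi_1)=\int b\,d\Phi_1$ almost surely, for some measurable $b$.*

PROOF. We may take $\lambda$ to be a probability measure. List the points of $\Phi_1$ in uniformly random order. On $\{\ell=k\}$ the list has a symmetric density $p_k$ with respect to $\lambda^k$. Call a $k$-tuple *admissible* if $p_k$ is positive there. Identify a tuple with its point measure when evaluating $F$. By hypothesis,

$$F(\mathbf x^1,\dots,\mathbf x^r)=\sum_{i\le r}F(\mathbf x^i)\tag{3}$$

for almost every family of admissible tuples of any given lengths, with respect to the product of copies of $\lambda$.

We first remove the exceptional set. Take increasing finite partitions that generate the Borel $\sigma$-field. Let $C_j(\mathbf x)$ be the product of the cells of the $j$th partition containing the coordinates of $\mathbf x$. Call an admissible $k$-tuple $\mathbf x$ *regular* if all these cells have positive measure and

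$$\lambda^k\big(\mathbf y\text{ is admissible and }F(\mathbf y)\in I\ \big|\ \mathbf y\in C_j(\mathbf x)\big)\to1$$

for every open interval $I\ni F(\mathbf x)$ with rational end points. The regular tuples form a measurable symmetric set. By martingale convergence, almost every admissible tuple is regular.

Suppose that a list $y_1,\dots,y_p$, possibly with repetitions, is split in two ways into regular tuples. Replace each $y_i$, independently, by a draw from $\lambda$ conditioned on the level-$j$ cell of $y_i$. The new list has a law absolutely continuous with respect to $\lambda^p$. With probability tending to one, all the new tuples in both splittings are admissible. On that event, (3) shows that the two sums of $F$ agree almost surely. By regularity, each summand converges in probability to its original value. Hence the two original sums of $F$ agree.

It follows that $F$ respects every integer linear relation among the point measures of regular tuples. It therefore extends to a $\mathbb Q$-linear map on their rational span, and from there to the rational vector space with basis $\{\delta_x\}$. So there is a function $b_0$, not necessarily measurable, such that

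$$F(\mathbf x)=\sum_ib_0(x_i)\quad\text{for every regular }\mathbf x.$$

For each tuple $\mathbf u$, possibly empty, let $A_{\mathbf u}=\{x:(x,\mathbf u)\text{ is regular}\}$. On this measurable set, $b_0(x)=F(x,\mathbf u)-\sum_ib_0(u_i)$ is measurable in $x$. Choose a countable union $A$ of such sets with maximal $\lambda$-measure. Then $b=b_01_A$ is measurable, and $\lambda(A_{\mathbf u}\setminus A)=0$ for every $\mathbf u$. By Fubini's theorem and symmetry, almost every regular tuple has all its coordinates in $A$. Q.E.D.

PROOF OF THEOREM 1. (a) Let $U$ be a symmetric square-integrable function of $B_1,\dots,B_k$ with $E[U\mid O_k]=0$. Put $u(B_1)=E[U\mid B_1]$. Let $\mathcal U$ be the linear span of all such $u$, over all $k$.

Suppose that $\beta\in L_0^2$ is orthogonal to $\mathcal U$. Take $\Sigma=\sum_{i\le k}\beta(B_i)$ and $U=\Sigma-E[\Sigma\mid O_k]$. Then

$$EU^2=E[U\Sigma]=kE[u\beta]=0.$$

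Thus $\beta$ is additive. Consequently, $\xi-\alpha$ lies in the closure of $\mathcal U$.

Now fix $U$ and $u$ as above. For a $k$-subset $I$ of $\{1,\dots,n\}$, the statistic $O_n$ is a function of $\sum_{i\in I}\Phi(B_i)$ and $(B_i)_{i\notin I}$. Hence $E[U(B_I)\mid O_n]=0$. The average $U_n$ of $U(B_I)$ over all such $I$ therefore has conditional mean zero. The projection theorem for square-integrable U-statistics (Hoeffding (1948)) states that

$$E\Big(U_n-\frac kn\sum_{i\le n}u(B_i)\Big)^2=O(n^{-2}).$$

It follows that $E[\sum_{i\le n}u(B_i)\mid O_n]$ is bounded in $L^2$.

The linear maps $\beta\mapsto n^{-1/2}E[\sum_{i\le n}\beta(B_i)\mid O_n]$ are contractions on $L_0^2$. They tend to zero on $\mathcal U$, and hence on its closure. Since $\sum_{i\le n}\alpha(B_i)$ is a function of $O_n$, this proves (a).

(b) Divide the observations into batches of size $j$. Let $W_r$ and $V_r$ be the sums of $\xi-\alpha$ and of $\Phi$ over batch $r$, and let $R=\lfloor n/j\rfloor$. The statistic $O_n$ is a function of $V_1,\dots,V_R$ and the leftover observations, which are independent of the first $R$ batches. Lemma 1 gives

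$$n^{-1/2}\sum_{r\le R}W_r''\ \Big|\ O_n\Rightarrow N\big(0,E(\xi-\alpha)^2-EW_1'^2/j\big).$$

The remaining part of the normalized sum has second moment tending to $EW_1'^2/j$. By (a), this tends to zero as $j\to\infty$.

(c) Functions of the stated form are clearly additive. Conversely, let $\sum_{i\le k}\beta(B_i)=F_k(O_k)$ almost surely for every $k$. Add a new point $*$ to the space, give it positive $\lambda$-mass, and replace $\Phi$ by $\Phi+\delta_*$. The mass at $*$ now records $k$, so the functions $F_k$ define a single function $F$ satisfying the hypothesis of Lemma 2. That lemma gives $\beta=\int b\,d\Phi+b(*)$. Q.E.D.

PROOF OF THEOREM 2. *Step 1: regeneration.* The statement is invariant under rescaling $\pi$, so assume $\pi(s)=1$. We use the splitting construction of Nummelin (1984). Given the path, independently for each $t$, declare $t+1$ a regeneration time with probability

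$$s(Z_t)\,\frac{d\nu}{dP(Z_t,\cdot)}(Z_{t+1}),$$

interpreted as zero when $s(Z_t)=0$. Let $\mathcal F_t$ record the path and the regeneration times up to $t$. Given $\mathcal F_t$, the law of the future depends only on $Z_t$.

The regeneration times $\tau_1<\tau_2<\cdots$ are finite. The cycles $B_k=(Z_t)_{\tau_k\le t<\tau_{k+1}}$ are i.i.d., start from $\nu$, and are independent of the segment before $\tau_1$. For $f\ge0$,

$$E\sum_{\tau_1\le t<\tau_2}f(Z_t)=\pi(f).\tag{4}$$

Let $\Phi(B_k)=\sum_{\tau_k\le t<\tau_{k+1}}\delta_{X_t}$. This point measure is dominated, by Assumption 1(ii).

Let $T_n$ be the number of $k\ge1$ with $\tau_{k+1}\le n$. The strong law gives $N_n/T_n\to1$ almost surely. Put $\ell=\tau_2-\tau_1$ and $d_n=n/E(\ell\wedge n)$, so that $d_n\to\infty$. Wald's identity, applied to the truncated cycle lengths, gives $ET_n\le2d_n$. Markov's inequality gives $P(T_n<k)\le P(\tau_1>n/2)+2k/d_n$. Hence, as in Chen (1999),

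$$\lim_{A\to\infty}\limsup_nP\big(T_n/d_n\notin[1/A,A]\big)=0.\tag{5}$$

*Step 2: an isometry.* For $\psi\in H$, put

$$g_k=\sum_{\tau_k<t\le\tau_{k+1}}\psi(Z_{t-1},Z_t).$$

By (4), the $g_k$ are martingale differences with variance $\|\psi\|^2$. By Doob's inequality, the largest absolute partial sum within $g_k$ is square-integrable.

Since $g_k$ is a function of $(B_k,B_{k+1})$, we can write

$$g_k=g'(B_k)+g''(B_{k+1})+g^\circ(B_k,B_{k+1}).$$

Here $g',g''\in L_0^2$, and $g^\circ$ has conditional mean zero given either argument. Put $\xi=g'+g''$. Then

$$\sum_{k\le K}g_k=\sum_{k\le K}\{\xi(B_k)+g^\circ(B_k,B_{k+1})\}+g''(B_{K+1})-g''(B_1).$$

Taking variances and letting $K\to\infty$ gives $\|\psi\|^2=E\xi^2+E(g^\circ)^2$. Thus $\psi\mapsto(\xi,g^\circ)$ is a linear isometry.

The maximum of the first $K$ terms of an identically distributed square-integrable sequence is $o(\sqrt K)$ almost surely. Therefore

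$$M_n(\psi)=\sum_{k\le T_n}\{\xi(B_k)+g^\circ(B_k,B_{k+1})\}+o(\sqrt{T_n})\quad\text{a.s.}\tag{6}$$

*Step 3: proof of (a).* For a measurable function $f$ of the state, let $\alpha_f$ be its cycle sum. We claim that $\alpha_f\in L_0^2$ if and only if $f(z')+c(z')-c(z)$ belongs to $H$ for some $c$. We also claim that the image of this element under the isometry is $(\alpha_f,0)$.

Suppose that such a $c$ exists. Then

$$g_1=\alpha_f(B_1)-c(Z_{\tau_1})+c(Z_{\tau_2}).$$

The last term is independent of the rest, so $c\in L^2(\nu)$. It follows that $\alpha_f\in L_0^2$, that $\xi=\alpha_f$, and that $g^\circ=0$.

Conversely, let $\alpha_f\in L_0^2$. Let $\tau$ be the first regeneration time after $0$, and define

$$c(z)=E_z\sum_{0<t<\tau}f(Z_t).$$

At each time within a cycle, the remaining sum is almost surely conditionally integrable. By (4), $c$ is therefore well defined $\pi$-almost everywhere. Set it to zero elsewhere.

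Start a cycle at time $0$, and let $\alpha^{(1)},\alpha^{(2)}$ be the first two cycle sums. On $\{t\le\tau\}$,

$$E[\alpha^{(1)}+\alpha^{(2)}\mid\mathcal F_t]=\sum_{i=0}^tf(Z_i)+c(Z_t).$$

This martingale is bounded in $L^2$, and its increments up to $\tau$ are $f(Z_t)+c(Z_t)-c(Z_{t-1})$. By (4), this function of $(Z_{t-1},Z_t)$ belongs to $H$. The claims follow.

Let $\mathcal A$ be the space of square-integrable variables of the form $\int b\,d\Phi(B_1)$, and let $\mathcal A_0=\mathcal A\cap L_0^2$. We have shown that the isometry maps $H_1$ onto $\mathcal A_0\times\{0\}$.

To see that $\mathcal A$ is closed, let $\int b_j\,d\Phi\to\alpha$ in $L^2$ and, after passing to a subsequence, almost surely. Define $F(\mu)=\lim_j\int b_j\,d\mu$ where a finite limit exists, and $F(\mu)=0$ elsewhere. This $F$ satisfies the hypothesis of Lemma 2, so $\alpha\in\mathcal A$. Hence $H_1$ is closed. The formula for $M_n(\psi_1)$ follows by summing (2).

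*Step 4: hiding the number of cycles.* To prove (b), we may take $\psi\in H_2$. Then $\xi\perp\mathcal A_0$. The linear functional $\alpha\mapsto E[\xi\alpha]$ on $\mathcal A$ vanishes whenever $E\alpha=0$. So there is a constant $\kappa$ such that

$$E[\xi\alpha]=\kappa E\alpha\quad\text{for all }\alpha\in\mathcal A.\tag{7}$$

Theorem 1 treats the number of summands as known, but the number of cycles is not observed. We make this extra information negligible by forming groups of random size.

Fix an integer $q\ge2$. Arrange consecutive cycles in groups whose sizes are i.i.d., independent of the split chain, and equal to $1$ or $2q-1$ with probability $1/2$ each. The size $D$ has mean $q$ and variance $(q-1)^2$. The groups are i.i.d., and their occupation measures are dominated. For a group $(B_1,\dots,B_D)$, put

$$Y=\sum_{k\le D}\xi(B_k)+\sum_{k<D}g^\circ(B_k,B_{k+1}).$$

Then $E[Y\mid D]=0$ and $EY^2=q\|\psi\|^2-E(g^\circ)^2$.

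Let $\tilde\alpha$ be the projection of $Y$ on the additive functions of a group. By Theorem 1(c), it equals $\sum_{k\le D}\alpha(B_k)$ plus a constant, where $\alpha=\int b\,d\Phi$. Since $P(D=1)>0$, we have $\alpha\in\mathcal A$. Conditioning on $D$ and using (7) gives

$$E\tilde\alpha^2\ge(q-1)^2(E\alpha)^2,\qquad E\tilde\alpha^2=E[Y\tilde\alpha]=qE[\xi\alpha]=q\kappa E\alpha .$$

Together these imply $E\tilde\alpha^2\le4\kappa^2$, whatever the value of $q$.

Now form batches of $j$ consecutive groups. Let $W_r$ be the sum of the variables $Y$ in batch $r$, and let $V_r$ be the occupation measure of that batch. By Theorem 1(a), we can fix $j=j(q)$ such that

$$EW_1'^2\le j(4\kappa^2+1).\tag{8}$$

Consequently, $v_q:=EW_1''^2/(jq)=\|\psi\|^2+O(1/q)$.

*Step 5: proof of (b).* Let $R_n$ be the number of complete batches among the first $T_n$ cycles. Then $jqR_n/T_n\to1$ almost surely. A batch contains a bounded number of cycles, so (6) gives

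$$M_n(\psi)=\sum_{r\le R_n}W_r''+\Delta_n+o(\sqrt{T_n})\quad\text{a.s.}$$

Here $\Delta_n$ is the sum of $W_1',\dots,W_{R_n}'$ and of the $jR_n$ terms $g^\circ$ that link consecutive groups.

Each of these two sums is a martingale evaluated at a random index. Apart from an event of vanishing probability, $T_n\le Ad_n$ implies $R_n\le2Ad_n/(jq)$. Doob's inequality and (8) therefore give

$$\limsup_nP\big(|\Delta_n|>\delta\sqrt{T_n}\big)\le\limsup_nP\big(T_n/d_n\notin[1/A,A]\big)+\frac{c_\psi A^2}{q\delta^2},$$

where $c_\psi$ does not depend on $A$, $q$ or $\delta$. By (5), the right side can be made arbitrarily small by choosing first $A$ and then $q$.

Let $\mathcal G$ be generated by the segment before $\tau_1$ and all the $V_r$. The duration of a batch is the total mass of $V_r$, so $R_n$ is $\mathcal G$-measurable. Let $\mathcal G_n$ be generated by $\mathcal G$ and the whole of batch $R_n+1$. Then $\mathcal O_n\subset\mathcal G_n$.

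Given $\mathcal G$, the batches are independent. Revealing batch $R_n+1$ thus leaves the conditional law of the first $R_n$ batches unchanged. By Lemma 1,

$$(jqR_n)^{-1/2}\sum_{r\le R_n}W_r''\ \Big|\ \mathcal G_n\Rightarrow N(0,v_q),$$

and the same holds given $\mathcal O_n$. Since $jqR_n/N_n\to1$, letting $q\to\infty$ yields

$$E\Big|E[e^{iuG_n(\psi)}\mid\mathcal O_n]-e^{-u^2\|\psi\|^2/2}\Big|\to0$$

for every $u$. This proves (b).

*Step 6: proof of (c).* Replace $\phi$ by a constant map, for which Assumption 1(ii) is trivial. Every element of $\mathcal A$ is then a multiple of the cycle length, so $\mathcal A_0=\{0\}$. Part (b) now gives $G_n(\psi)\overset d\to N(0,\|\psi\|^2)$ for every $\psi\in H$. Apply this to the original $\psi_1$. Q.E.D.

PROOF OF THEOREM 3. Normalize $\pi(s)=1$, and let $f(x,\epsilon)=w(x)\epsilon$. The assumptions and (4) give $\alpha_f\in L_0^2$. Step 3 above provides $\psi\in H$ with image $(\alpha_f,0)$.

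Both $M_n(\psi)$ and $\sum_{t\le n}f(Z_t)$ equal $\sum_{k\le T_n}\alpha_f(B_k)+o(\sqrt{T_n})$ almost surely. For the first this is (6). For the second it follows from the second moment of the cycle sum of $|f|$.

Theorem 2(b) now applies. By the isometry, $\|\psi_2\|$ is the distance from $\alpha_f$ to the closed space $\mathcal A_0$. Restoring the normalization of $\pi$ gives the formula for $v$. Q.E.D.

PROOF OF THEOREM 4. (a) We may write $\epsilon_t$ as a function of $\eta_t$ and an independent uniform variable $U_t$. Put $Z_t=(X_t,U_t)$. A centred random walk with a density is Harris recurrent, with Lebesgue measure invariant (see Revuz (1984)). The lower bound on the density gives a one-step minorization. Thus Assumption 1 holds.

In (2), the martingale property forces $c(x,u)$ to be almost everywhere a function of $x$ alone. So $H_1$ consists of the elements of $H$ of the form

$$\psi(x,v)=a(x)+b(x+v),$$

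where $v$ is the step. Put

$$\chi(\theta)=Ee^{i\theta\eta_1},\qquad\gamma(\theta)=E\epsilon_1e^{i\theta\eta_1},\qquad e_\theta(v)=e^{i\theta v}-\chi(\theta).$$

We complexify the spaces and take Fourier transforms in $x$.

Let $\psi\in H_1$. For steps $v,v'$ in a set of full probability, the function

$$\Delta_{v,v'}=\psi(\cdot,v)-\psi(\cdot,v')=b(\cdot+v)-b(\cdot+v')$$

belongs to $L^2(\mathbb R)$. Fix two distinct such steps $y,y'$. Expanding both sides shows that

$$\Delta_{v,v'}(x+y)-\Delta_{v,v'}(x+y')=\Delta_{y,y'}(x+v)-\Delta_{y,y'}(x+v').$$

Hence $\hat\Delta_{v,v'}(\theta)=p(\theta)(e^{i\theta v}-e^{i\theta v'})$ for almost every $\theta$, where $p(\theta)=\hat\Delta_{y,y'}(\theta)/(e^{i\theta y}-e^{i\theta y'})$. Averaging over $v'$ gives

$$\hat\psi(\theta,v)=p(\theta)\,e_\theta(v).\tag{9}$$

Conversely, if $p=\hat b\in L^2$, then (9) is the transform of $b(x+v)-Eb(x+\eta_1)$, which belongs to $H_1$. By truncating $p$, such functions are dense among all square-integrable functions of the form (9). Since $H_1$ is closed, (9) characterizes it. Projection on $H_1$ is therefore projection on $e_\theta$ at each frequency. Note that $E|e_\theta(\eta_1)|^2=1-|\chi(\theta)|^2$.

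For the first choice of $S_n$, the transform of the increment is $\hat w\,\epsilon$. Its squared norm at frequency $\theta$ is $|\hat w|^2$, and that of its projection is $|\hat w|^2\Gamma$. Plancherel's identity and Theorem 2 give both assertions, with $\bar S_n=G_n(\psi_1)$.

For the second choice, put $a(x)=E[w(x+\eta_1)\epsilon_1]$. The sum $\sum_ta(X_{t-1})$ is $\mathcal O_n$-measurable, and $\psi=w(x+v)\epsilon-a(x)$ belongs to $H$. Its transform is $\hat w(\epsilon e^{i\theta v}-\gamma)$. The inner product of $\epsilon e^{i\theta v}-\gamma$ with $e_\theta$ is $-\gamma\bar\chi$. The squared norm remaining after projection is therefore

$$|\hat w|^2\Big(1-|\gamma|^2-\frac{|\gamma|^2|\chi|^2}{1-|\chi|^2}\Big)=|\hat w|^2(1-\Gamma).$$

Take $\bar S_n=G_n(\psi_1)+N_n^{-1/2}\sum_ta(X_{t-1})$. In both cases $\bar S_n$ does not involve $U_0$ or $U_n$, so the conclusion passes to $\sigma(X_0,X_n,L_n)$.

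(b) Here $\chi(\theta)=e^{-\sigma^2\theta^2/2}$ and $\gamma(\theta)=ir\sigma\theta\chi(\theta)$, which gives $\Gamma$. By scaling, it suffices to take $r=\sigma=1$. Then

$$\Gamma(\theta)=\sum_{j\ge1}\theta^2e^{-j\theta^2},\qquad\theta^2|\hat w(\theta)|^2=2(1-\cos2h\theta).$$

Integrating term by term,

$$\frac1{2\pi}\int|\hat w|^2\Gamma\,d\theta=\sum_{j\ge1}\frac{1-e^{-h^2/j}}{\sqrt{\pi j}}.$$

Division by $\int w^2=2h$ gives (1), and dominated convergence gives its behaviour as $h\to0$. Finally,

$$\rho(h)=\frac1\pi\int\Big(\frac{\sin t}t\Big)^2\Gamma(t/h)\,dt .$$

Since $\Gamma$ decreases from $1$ to $0$ as $|\theta|$ increases, $\rho$ increases from $0$ to $1$. Q.E.D.

PROOF OF THEOREM 5. Put $v_n=N_n/m_n$ and

$$a_n=\sqrt{v_n}\,G_n(\psi_1)-\tfrac12v_n\|\psi\|^2 .$$

Both are $\mathcal O_n$-measurable and bounded in probability, by the hypothesis and Theorem 2. Moreover,

$$\log\Lambda_n=a_n+\sqrt{v_n}\,G_n(\psi_2)+o_p(1).$$

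For fixed $K$, the function $y\mapsto e^y\wedge K$ is bounded and Lipschitz. Theorem 2(b) therefore gives

$$E[\Lambda_n\wedge K\mid\mathcal O_n]-\int\big(e^{a_n+\sqrt{v_n}\|\psi_2\|y}\wedge K\big)\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy\overset p\to0 .$$

Now let $K\to\infty$. On the $\mathcal O_n$-measurable event $\{v_n\le A\}$, uniform integrability makes the truncation error in the first term small in $L^1$, uniformly in $n$. In the second term, the error is uniformly small for $(a_n,v_n)$ in a bounded set. Hence

$$E[\Lambda_n\mid\mathcal O_n]=\exp\{a_n+\tfrac12v_n\|\psi_2\|^2\}+o_p(1).$$

The exponent is bounded in probability, so we may take logarithms. The identity $\|\psi\|^2=\|\psi_1\|^2+\|\psi_2\|^2$ completes the proof. Q.E.D.
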